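# The Price of Popularity Bias: Minimax Regret for Welfare-Maximizing Rankers

Claude

*Autonomous unpublished manuscript*

## Abstract

When users are drawn to popular items, a recommender that maximizes welfare must separate quality from popularity using selections alone. For slates of size $M$, features of dimension $d$ and a confounding parameter $\rho<1$, Tennenholtz et al. (2023) proved a regret bound of order $M^{5/2}d\sqrt T\,(\sqrt M+1/\sqrt{1-\rho})$ over $T$ rounds. We show that, for parameters of bounded norm and long horizons, the minimax regret is
$$\sqrt{MT}\,\Big(d+\frac{d^{3/4}}{\sqrt{1-\rho}}\Big)$$
up to logarithmic factors. Confounding therefore multiplies a smaller power of the dimension than the one in the usual bandit rate. The ranker that attains this rate does not need to know $\rho$. We also reduce the additive cost of the popularity dynamics by a factor of $M$.

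## 1 Introduction

In many social and economic systems, attention flows to whatever has already received it (Barabási and Albert, 1999). For a recommender system this creates a statistical problem. A selection may mean that an item is good, or only that it is popular, and the recommender's own decisions help determine which items become popular.

Tennenholtz et al. (2023) modeled this as a bandit problem in which choices depend on quality, popularity and position, while welfare depends on quality alone. They showed that regret is linear in general. Under a variability condition with parameter $\rho$, their optimistic *QP ranker* has regret
$$\tilde O\Big(M^{3}d\sqrt T+M^{5/2}d\sqrt{\tfrac{T}{1-\rho}}+M|\mathcal D|\tau\Big).\tag{1}$$
Here $\mathcal D$ is the corpus, and $\tau$ selections suffice to saturate an item's popularity. We know of no better bound for this problem, and of no lower bound in terms of $\rho$.

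We determine the optimal dependence on $M$, $d$, $T$ and $\rho$. Section 2 gives intuition and Section 3 defines the model. In Section 4 we prove a lower bound, sharpen the cost of the popularity dynamics, and construct a ranker with regret
$$\tilde O\Big(d\sqrt{MT}+d^{3/4}\sqrt{\tfrac{LMT}{1-\rho}}+|\mathcal D|\tau\Big),\tag{2}$$
where $L$ bounds the parameter norm. One may always take $L\le2\sqrt d$, so (2) improves every term of (1) whatever the norm. For constant $L$, the first two terms match the lower bound. The main new tool is an inequality between the Gaussian widths of the quality features and the full features (Lemma 2).

## 2 Two Sources of Regret

This section is informal, and the proofs do not use it.

### 2.1 Long Slates

If the quality of all displayed items rises by the same amount, their relative selection probabilities do not change. The rise shows only in how often users select nothing, which happens in about one round out of $M$. The effective sample size is then $T/M$, which explains the factor $\sqrt M$.

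### 2.2 Confounding

With $m$ effective samples, user dispositions can be predicted on all candidate slates with error about $d/\sqrt m$. The direct way to bound the error in quality is to multiply this by $1/\sqrt{1-\rho}$, but that is wasteful.

Suppose a fraction $\eta$ of the quality error is visible in the dispositions. Then the quality error is at most $d/(\eta\sqrt m)$. If $\eta$ is small, a small perturbation of the parameters hides the error entirely, on a slate chosen separately for each user. Variability limits how much error can be hidden in this way, and gives a second bound $\eta\sqrt{d/m}/(1-\rho)$. The geometric mean of the two bounds is $d^{3/4}/\sqrt{m(1-\rho)}$.

## 3 Problem Definition

We use the model of Tennenholtz et al. (2023). The letters $c,C$ denote positive universal constants whose values may change between occurrences.

### 3.1 Setup

The set $\mathcal S$ of slates consists of the ordered $M$-tuples of distinct items from a finite corpus $\mathcal D$. Users $u_1,u_2,\dots$ are drawn independently from an unknown distribution on $\mathcal U$. In round $t$, the ranker sees $u_t$, shows a slate $s_t=(I_{1,t},\dots,I_{M,t})$, and observes the selected item $c_t$, which may be $\emptyset$. A *rule* is a measurable map $\pi:\mathcal U\to\mathcal S$.

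### 3.2 User Choice Model

For $y\in\mathbb R^M$, let $z_0(y)=1/(1+\sum_je^{y_j})$ and $z_i(y)=e^{y_i}z_0(y)$. The *disposition* $y_t$ has coordinates
$$y_{t,i}=q_i(u_t,s_t)+p_{t,i}+\kappa_i,$$
the sum of quality, popularity bias and a known rank bias. The user selects position $i$ with probability $z_i(y_t)$, and nothing with probability $z_0(y_t)$.

### 3.3 Optimality Criterion

The welfare and regret of a ranker $\mathcal R$ are
$$\mathrm{Val}(\mathcal R)=\mathbb E\sum_{t=1}^T\sum_{i=1}^Mq_i(u_t,s_t)z_i(y_t),\qquad \mathrm{Reg}_{\mathcal R}(T)=\sup_{\mathcal R'}\mathrm{Val}(\mathcal R')-\mathrm{Val}(\mathcal R).$$
The supremum includes rankers that know the instance and plan for the popularity dynamics.

### 3.4 Additional Modeling Assumptions

**Assumption 1 (Popularity dynamics).** We have
$$p_{t,i}=\min\Big\{\sum_{k<t:\,c_k\ne\emptyset}\alpha_{k,i}(I_{i,t},c_k),\ b_i(u_t,s_t)\Big\},$$
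with unknown increments $\alpha_{k,i}\ge0$ satisfying $\alpha_{k,i}(I,I)\ge\alpha_{\min}>0$, and unknown caps $b_i\le b_{\max}$.

An item has reached its cap once it has been selected $\tau=\lceil b_{\max}/\alpha_{\min}\rceil$ times. Like the QP ranker, our ranker is given this ratio.

**Assumption 2 (Bounded biases).** Always $q_i,\kappa_i\in[-1,1]$ and $b_i\in[0,1]$.

**Assumption 3 (Linear form).** There are known features $x(u,s)=(x_q,x_p)\in\mathbb R^d$ with $\|x\|\le1$, and unknown parameters $\psi_i=(\theta_i,\phi_i)$ with $\|\psi_i\|\le L$, such that $q_i=x_q^\top\theta_i$ and $b_i=x_p^\top\phi_i$.

We take $1\le L\le2\sqrt d$, which loses no generality (Appendix A.1). Let $\Pi$ be the orthogonal projection that sets the popularity coordinates to zero. Thus $q_i=x^\top\Pi\psi_i$ and $q_i+b_i=x^\top\psi_i$.

**Assumption 4 (Variability).** There is $\rho\in(0,1)$ such that for every rule $\pi$, with features evaluated at $(u,\pi(u))$,
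$$\mathbb E_u\begin{pmatrix}\rho\,x_qx_q^\top&x_qx_p^\top\\x_px_q^\top&x_px_p^\top\end{pmatrix}\succeq0.$$

Write $\varepsilon=1-\rho$ and $\Sigma_\pi=\mathbb E_u[x(u,\pi(u))x(u,\pi(u))^\top]$. The condition then reads
$$\varepsilon\,\Pi\Sigma_\pi\Pi\preceq\Sigma_\pi.\tag{3}$$
We also treat the weaker version in which (3) holds only for the rules that the ranker uses (Appendix A.2).

## 4 The Cost of Overcoming Popularity Bias

### 4.1 A Lower Bound

**Theorem 1 (Lower bound).** Let $d\ge3$, $M\ge1$, $\rho\in(0,1)$, $|\mathcal S|\ge2^{d/2}$ and $T\ge2Md^2/(1-\rho)$. For every ranker $\mathcal R$, some instance satisfying Assumptions 1–4 with $L=2$ and $\tau\le1$ has
$$\mathrm{Reg}_{\mathcal R}(T)\ge c\sqrt{MT}\Big(d+\frac{d^{3/4}}{\sqrt{1-\rho}}\Big).$$

The proof is in Appendix B. The difficulty is to hide quality while keeping (3) true for every rule. We do so by including users whose features do not depend on the slate.

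### 4.2 The Quality Ranker

Let $v(u,s)=\sum_iq_i(u,s)\,z_i\big(q(u,s)+b(u,s)+\kappa\big)$ be the welfare of a slate at saturation. The *quality ranker* $\mathcal R_q$ of Tennenholtz et al. shows a maximizer $s^q(u)$ of $v(u,\cdot)$. Define
$$\mathrm{gap}(u,s)=v(u,s^q(u))-v(u,s)\in[0,2].$$

**Theorem 2 (Cost of the dynamics).** Under Assumptions 1 and 2, every ranker satisfies
$$\mathrm{Reg}_{\mathcal R}(T)\le\mathbb E\sum_{t=1}^T\mathrm{gap}(u_t,s_t)+C|\mathcal D|\tau.$$
In particular, $\mathrm{Reg}_{\mathcal R_q}(T)\le C|\mathcal D|\tau$.

The proof is in Appendix C. The earlier bound for $\mathcal R_q$ has an extra factor of $M$ and an extra logarithm.

### 4.3 What Variability Reveals

For a finite set $X\subset\mathbb R^d$ and a parameter error $\Delta\in\mathbb R^d$, define
$$H_X(\Delta)=\max_{a\in X}\big(\sqrt\varepsilon\,|a^\top\Pi\Delta|-|a^\top\Delta|\big)_+.$$
This is large when $\Delta$ changes the quality of some slate but barely changes its disposition. Let $X(u)=\{x(u,s):s\in\mathcal S\}$. The first lemma says that the covariance of any single rule controls such hidden errors on all slates at once.

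**Lemma 1.** Under Assumption 4, $\mathbb E_uH_{X(u)}(\Delta)^2\le\Delta^\top\Sigma_\pi\Delta$ for every rule $\pi$ and every $\Delta$.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. For $V\succ0$, define the width and radius
$$\omega_V(X)=\mathbb E\max_{a\in X}|a^\top V^{-1/2}g|,\qquad r_V(X)=\max_{a\in X}\|a\|_{V^{-1}}.$$
By Cauchy–Schwarz, $\omega_V(X)\le\sqrt d\,r_V(X)$.

**Lemma 2 (Width transfer).** Suppose $\Pi V\Pi\preceq4V/\varepsilon$, and let $X$ be finite and nonempty. Then $r_V(\Pi X)\le2r_V(X)/\sqrt\varepsilon$. Moreover, for $\eta\in[\sqrt\varepsilon,1]$ and $\Gamma=V^{-1/2}g+\eta\,\Pi V^{-1/2}g'$,
$$\omega_V(\Pi X)\le\frac{32\,\omega_V(X)}{\eta}+\frac{\mathbb EH_X(\Gamma)}{\sqrt\varepsilon}+\frac{C\eta\sqrt{\log(2d)}}{\varepsilon}\,r_V(X).$$

Both lemmas are proved in Appendix D. Together they make the argument of Section 2.2 precise.

### 4.4 The Width Ranker

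Set
$$\ell=\log(3dMT^3),\qquad\lambda=4\ell\sqrt d/L,\qquad\beta=d^{1/4}\sqrt{L\ell},$$
and note that $\lambda\ge2\ell$. Let $\sigma$ be the logistic function. Let $\bar\sigma$ agree with $\sigma$ on $[-3,3]$ and continue along its tangent lines outside that interval. Then $\bar\sigma'\ge1/25$ everywhere, and $\bar\sigma'$ is 1-Lipschitz. Let $C_0$ be a large enough universal constant, fixed in Lemma 3.

**Algorithm 1: the width ranker $\mathcal R_w$.**

*Warm-up.* Cover $\mathcal D$ by $\lceil|\mathcal D|/M\rceil$ slates. Show each until all its items have been selected at least $\tau$ times. Set $A_1(u)=\mathcal S$.

*Epoch $j=1,2,\dots$* has $n=2^j$ rounds, which we index by $t=1,\dots,n$.

1. **Explore.** Start from $V_0=\lambda I$. In round $t$ show $s_t=\pi_t(u_t)$, where
$$\pi_t(u)\in\arg\max_{s\in A_j(u)}\|x(u,s)\|_{V_{t-1}^{-1}},$$
with ties broken in a fixed order. Put $x_t=x(u_t,s_t)$ and $V_t=V_{t-1}+x_tx_t^\top/M$. At the end, let $V=V_n$.

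2. **Estimate.** For each position $i$, let $N_i$ be the rounds of the epoch in which the user selected position $i$ or nothing. Let $o_{t,i}$ indicate that position $i$ was selected. Let $\hat\psi_i$ be the unique zero of
$$G_i(\psi)=\lambda\psi+\sum_{t\in N_i}\big(\bar\sigma(x_t^\top\psi+\kappa_i)-o_{t,i}\big)x_t,$$
which is the gradient of a strongly convex function.

3. **Evaluate.** For $x=x(u,s)$, let $\hat q_i=x^\top\Pi\hat\psi_i$, and let $\hat y_i$ be $x^\top\hat\psi_i+\kappa_i$ clipped to $[-2,3]$. With $X_j(u)=\{x(u,s):s\in A_j(u)\}$ and $Z_j(u)=X_j(u)\cup\Pi X_j(u)$, set
$$\hat v_j(u,s)=\sum_{i=1}^M\hat q_iz_i(\hat y),\qquad w_j(u)=C_0\big[\omega_V(Z_j(u))+\beta\,r_V(Z_j(u))\big].$$

4. **Eliminate.** Set
$$A_{j+1}(u)=\Big\{s\in A_j(u):\hat v_j(u,s)\ge\max_{s'\in A_j(u)}\hat v_j(u,s')-2w_j(u)\Big\}.$$

The set $A_j(u)$ is computed when $u$ arrives, by replaying the earlier eliminations. The ranker uses neither $\rho$ nor the user distribution.

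**Theorem 3 (Upper bound).** Suppose Assumptions 1–3 hold.

(a) Under Assumption 4, for every $T\ge1$,
$$\mathrm{Reg}_{\mathcal R_w}(T)\le C\Big[d\sqrt{MT\ell}+d^{3/4}\ell\sqrt{\frac{LMT}{1-\rho}}+|\mathcal D|\tau\log(2M)\Big].$$

(b) If (3) is only assumed to hold, almost surely, for the rules $\pi_t$ of Step 1, then
$$\mathrm{Reg}_{\mathcal R_w}(T)\le C\Big[d\,\ell\sqrt{\frac{MT}{1-\rho}}+|\mathcal D|\tau\log(2M)\Big].$$

The proof is in Appendix D. For any fixed $L\ge2$, part (a) matches Theorem 1 up to logarithms as soon as the $\sqrt T$ terms exceed $|\mathcal D|\tau$.

## 5 Related Work

**Popularity bias in bandits.** The closest work is Tennenholtz et al. (2023). The model, the variability condition, the comparison with the quality ranker and the idea of learning only from saturated slates are theirs. Shah et al. (2018) and Faw et al. (2025) study other self-reinforcing mechanisms, without linear features.

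**Multinomial and biased-feedback bandits.** The analysis behind (1) builds on Amani and Thrampoulidis (2021). Zhang and Sugiyama (2023), Lee et al. (2024) and Boudart et al. (2025) improved the dependence on the number of outcomes in that model, the last two to a square root for reward vectors of unit norm. In those works the reward of each outcome is known, so there is no confounding. Rewards that differ from the observed signal are studied in linear partial monitoring (Kirschner et al., 2023) and in linear bandits with biased feedback (Gaucher et al., 2022). We are not aware of an analogue of Lemma 2 in that literature.

**Techniques.** Elimination with random contexts follows Ruan et al. (2021) and Zhang et al. (2021), and Step 1 is the reward-free design of Zanette et al. (2021). Confidence bounds based on Gaussian width come from Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Fitting one binary regression per outcome is due to Begg and Gray (1984), and Li et al. (2017) also linearize a generalized linear estimator on a fixed design. The testing step in Theorem 1 is the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Lemma 2 combines rotation invariance with concentration on a net, in the spirit of Milman's proof of Dvoretzky's theorem.

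## 6 Conclusion

Under variability, and for parameters of bounded norm, separating quality from popularity adds $d^{3/4}\sqrt{MT/(1-\rho)}$ to the regret $d\sqrt{MT}$ that is unavoidable even without popularity bias.

The results have three limitations. If $L$ grows with $d$, our bounds on the confounding term differ by a factor $\sqrt L\le\sqrt2\,d^{1/4}$, besides logarithms. We have not shown that the additive term $|\mathcal D|\tau$ is necessary. Finally, the guarantee is statistical: our ranker searches over slates, as the QP ranker does, and it also evaluates Gaussian widths.

## A Discussion

### A.1 The Norm Bound

Any bounded feature map can be normalized so that $\|x\|\le1$ and $L\le\sqrt{2d}$.

Restrict the quality features to their span, of dimension $d_q$. Let $K$ be the closed convex hull of all the vectors $\pm x_q(u,s)$, and let $B$ be the unit ball. By John's theorem, some invertible linear map $A$ satisfies $d_q^{-1/2}B\subseteq AK\subseteq B$. Since $|x_q^\top\theta_i|\le1$ on $K$, we get $\|A^{-\top}\theta_i\|\le\sqrt{d_q}$.

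Replace $(x_q,\theta_i)$ by $(Ax_q/\sqrt2,\ \sqrt2A^{-\top}\theta_i)$, and treat the popularity block in the same way. This uses only the known feature map. It preserves $q$ and $b$, and it preserves (3) because it acts on the two blocks separately.

### A.2 Assumption 4

Tennenholtz et al. state their condition for all maps $s_t(u_t)$, as a property of the user population, before introducing an algorithm. Assumption 4 follows that statement. Their analysis uses the condition only along the trajectory of their own ranker. Theorem 3(b) makes the corresponding assumption for our ranker, and it still improves every term of (1). The exponent $3/4$ in part (a) uses the condition for all rules, through Lemma 1.

## B Proof of Theorem 1

Let $k=\lfloor(d-1)/2\rfloor$, so that $d/4\le k\le d/2$. Let $\mathcal C=\{\pm k^{-1/2}\}^k$, and fix a surjection $s\mapsto a(s)$ from $\mathcal S$ onto $\mathcal C$. Unused feature coordinates are zero. Set $\kappa=0$ and let every increment equal 1. Popularity is then zero until the first selection, and all items are saturated afterwards.

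We build two families of instances indexed by $h\in\mathcal C$. Each family has parameters $\mu,\nu\le1$ with $\nu^2\ge\varepsilon$. We put
$$\gamma=\frac k\nu\sqrt{\frac MT},$$
which is at most $1/2$ by the condition on $T$.

**Family I.** Let $\mu=\nu=1$, $x_q=a(s)/4$, $x_p=0$, $\theta_i=\gamma h$ and $\phi_i=0$. All assumptions hold. Every user is called *responsive*.

**Family II.** This family is used when $14\varepsilon\le k^{-1/2}$. Let $\mu=k^{-1/4}$ and $\nu=\sqrt{14\varepsilon}\le\mu$. A user consists of three independent uniform draws: a type (responsive or not), a sign $\xi$, and a vector $w\in\mathcal C$. The features are
$$\begin{aligned}\text{responsive:}&\quad x_q=\tfrac\mu4a(s),&x_p&=\big(\tfrac{\mu+\nu\xi}4a(s),\ \tfrac12\big),\\ \text{otherwise:}&\quad x_q=\tfrac14w,&x_p&=\big(\tfrac{1+\nu\xi}4w,\ \tfrac12\big).\end{aligned}$$
Let $\theta_i=\gamma h$ and $\phi_i=(-\gamma h,1)$. Then $\|x\|\le1$, $\|\psi_i\|\le2$ and $b_i\in[0,1]$.

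*Variability in Family II.* Fix a rule and a vector $\Delta=(\theta,\phi,\phi_0/2)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Put $\chi=\theta+\phi$. For a responsive user, let $a\in\mathcal C$ correspond to the slate that the rule chooses, and set
$$f=4x^\top\Delta=\mu\langle\chi,a\rangle+\nu\xi\langle\phi,a\rangle+\phi_0.$$
Writing $\mathbb E'$ for expectation over responsive users,
$$\begin{aligned}F&:=32\,\mathbb E(x^\top\Delta)^2=\mathbb E'f^2+\frac{\|\chi\|^2+\nu^2\|\phi\|^2}{k}+\phi_0^2,\\ Q&:=32\,\mathbb E(x^\top\Pi\Delta)^2=\mu^2\,\mathbb E'\langle\theta,a\rangle^2+\frac{\|\theta\|^2}k.\end{aligned}$$
Since $\theta=\chi-\phi$ and $\nu\le\mu\le1$, we have $\nu^2\|\theta\|^2/k\le2F$ and
$$\nu|\langle\theta,a\rangle|\le|f|+|\phi_0|+2\mu\|\chi\|.$$
Using $\mu^4=1/k$, the last inequality gives
$$\nu^2\mu^2\,\mathbb E'\langle\theta,a\rangle^2\le3\big(\mathbb E'f^2+\phi_0^2+4\|\chi\|^2/k\big)\le12F.$$
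Thus $\nu^2Q\le14F$, which is (3).

**Gaps.** In both families all positions have the same disposition. At saturation it equals $\bar y\pm\gamma\nu\langle a,h\rangle/4$, where $\bar y\in\{0,1/2\}$, the sign is fixed by the user, and $a$ is $a(s)$ or $w$. Before saturation it equals the quality, which is at most $\gamma/4$ in absolute value.

A common disposition $y$ produces a selection with probability $S(y)=Me^y/(1+Me^y)$. All our dispositions are at least $-1/4$, so $S\ge1/3$. In particular, the expected number of unsaturated rounds is at most 3.

For a responsive user, $v(u,s)=\frac{\gamma\mu}4\varphi(\langle a(s),h\rangle)$, where $\varphi(r)=r\,S(\bar y\pm\gamma\nu r/4)$. Since $0\le S'\le S$, we have $\varphi'\ge\frac34S\ge\frac14$ on $[-1,1]$. Hence
$$\mathrm{gap}(u,s)\ge\frac{\gamma\mu}{16}\big(1-\langle a(s),h\rangle\big)=\frac{\gamma\mu}{8k}\,\#\{j:a(s)_j\ne h_j\}.\tag{4}$$

**Information.** The choice distributions with a common disposition $y$ form an exponential family with log-partition function $\log(1+Me^y)$. Its second derivative is at most $e^{-y}/M\le2/M$ for $y\ge-1/4$. The KL divergence between dispositions $y$ and $y'$ is therefore at most $(y-y')^2/M$.

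Flipping one coordinate of $h$ changes the disposition by at most $\gamma\nu/(2k)$ at saturation, and by at most $\gamma/(2k)$ before it. By the chain rule, the divergence between the two laws of the history is at most
$$\frac{\gamma^2(\nu^2T+3)}{4k^2M}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Conclusion.** The user $u_t$ is independent of the past and is responsive with probability at least $1/2$. Pair each $h$ with its flip in coordinate $j$. The total variation bound shows that, for uniformly random $h$,
$$\mathbb P\big(u_t\text{ is responsive and }a(s_t)_j\ne h_j\big)\ge\tfrac18.$$
By (4), some $h$ has $\mathbb E\sum_t\mathrm{gap}(u_t,s_t)\ge\gamma\mu T/64$.

In Family I this sum equals the regret. In Family II, the unsaturated rounds make the welfare of any ranker differ from $\mathbb E\sum_tv(u_t,s_t)$ by at most $3\gamma/4$. Comparing with $\mathcal R_q$ gives regret at least $\gamma\mu T/64-3\gamma/2$. In that family $1/\varepsilon\ge14\sqrt k$, so $\mu T\ge28d^2\ge192$. In both families the regret is therefore at least
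$$\frac{\gamma\mu T}{128}=\frac{\mu}{\nu}\cdot\frac{k\sqrt{MT}}{128}.$$
This is at least $c\,d\sqrt{MT}$ in Family I and at least $c\,d^{3/4}\sqrt{MT/\varepsilon}$ in Family II. When Family II is unavailable, $d^{3/4}/\sqrt\varepsilon\le Cd$ and Family I suffices. Otherwise we take the family with the larger bound. ∎

## C Proof of Theorem 2

Call an item *young* if it has been selected fewer than $\tau$ times, and let $K_t$ be the number of young items in $s_t$. The actual and saturated dispositions both lie in $[-2,3]^M$. They differ only at young items, and by at most 1 at each. By Lemma 5,
$$\Big|\sum_iq_i(u_t,s_t)z_i(y_t)-v(u_t,s_t)\Big|\le\frac{2e^5K_t}{M}.$$

By the same lemma, the conditional probability that a young item is selected in round $t$ is at least $e^{-6}K_t/M$. There are at most $|\mathcal D|\tau$ such selections in total, so $\mathbb E\sum_tK_t/M\le e^6|\mathcal D|\tau$. Every ranker thus satisfies
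$$\Big|\mathrm{Val}(\mathcal R)-\mathbb E\sum_tv(u_t,s_t)\Big|\le2e^{11}|\mathcal D|\tau.$$
Apply this to $\mathcal R$ and to any competitor, and use $v(u,s)\le v(u,s^q(u))$ for the competitor. ∎

## D Proof of Theorem 3

We use two lemmas about a single epoch $j$ of length $n\le T$. In both, $u$ is a fresh user, independent of all data up to the end of that epoch.

**Lemma 3 (Confidence).** If $C_0$ is large enough, then with probability at least $1-T^{-2}$,
$$|\hat v_j(u,s)-v(u,s)|\le w_j(u)\quad\text{for all }s\in A_j(u).$$

**Lemma 4 (Expected width).** There is an event $\mathcal E_j$ of probability at least $1-1/T$ such that
$$\mathbb E[w_j(u)\mathbf 1_{\mathcal E_j}]\le CB\sqrt{Md\ell/n}.$$
Here $B=\sqrt d+d^{1/4}\sqrt{L\ell/\varepsilon}$ in case (a), and $B=\sqrt{d\ell/\varepsilon}$ in case (b).

**Proof of Theorem 3.** By Theorem 2, it suffices to bound the expected sum of the gaps.

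The warm-up is empty if $\tau=0$, so suppose $\tau\ge1$. Each displayed item is selected with conditional probability at least $p=e^{-6}/M$. Its number of selections $N$ in $t$ showings therefore satisfies $\mathbb Ee^{-N}\le e^{-pt/2}$. By Markov's inequality and a union bound, a slate is shown for more than $t$ rounds with probability at most $Me^{\tau-pt/2}$. Its expected duration is thus at most $CM(\tau+\log M)$. There are at most $2|\mathcal D|/M$ slates, so the warm-up costs at most $C|\mathcal D|\tau\log(2M)$.

After the warm-up all items remain saturated. Gaps are nonnegative, so we may count $T$ further rounds. The first epoch costs at most 4.

Consider a round of epoch $j+1$ with user $u$, and note that $2^j\le T$. With probability at least $1-1/T$, the conclusion of Lemma 3 holds for $u$ in all epochs up to $j$. On this event $s^q(u)$ survives each elimination, and every $s\in A_{j+1}(u)$ satisfies
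$$v(u,s)\ge\hat v_j(u,s)-w_j(u)\ge\hat v_j(u,s^q(u))-3w_j(u)\ge v(u,s^q(u))-4w_j(u).$$
The expected gap in this round is therefore at most $4\,\mathbb E[w_j(u)\mathbf 1_{\mathcal E_j}]+4/T$. By Lemma 4, the epochs together cost at most
$$8+C\sum_{j:\,2^j\le T}2^{j+1}B\sqrt{Md\ell/2^j}\le CB\sqrt{Md\ell T}.$$
Substituting the two values of $B$ proves (a) and (b). ∎

**Proof of Lemma 1.** Put $D(u,s)=\varepsilon(x^\top\Pi\Delta)^2-(x^\top\Delta)^2$, where $x=x(u,s)$. Define a rule $\pi'$ that shows a maximizer of $D(u,\cdot)$ when the maximum is positive, and shows $\pi(u)$ otherwise. For every $u$,
$$D(u,\pi'(u))\ge\max_sD(u,s)_+-\big(x(u,\pi(u))^\top\Delta\big)^2.$$
By (3) for $\pi'$, the left side has nonpositive expectation. Hence $\mathbb E_u\max_sD(u,s)_+\le\Delta^\top\Sigma_\pi\Delta$. It remains to use $(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$. ∎

**Proof of Lemma 2.** The hypothesis says that $V^{1/2}\Pi V^{-1/2}$ has operator norm at most $2/\sqrt\varepsilon$. So does its transpose, which gives $\|\Pi a\|_{V^{-1}}\le2\|a\|_{V^{-1}}/\sqrt\varepsilon$. This is the first claim.

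Write $r=r_V(X)$, $\omega=\omega_V(X)$ and $\omega_q=\omega_V(\Pi X)$. We may assume $r>0$. Let $\zeta=V^{-1/2}(g+\mathrm ig')\in\mathbb C^d$, and for $a\in X$ define
$$Y_a=\big(a^\top\zeta,\ \eta\,a^\top\Pi\zeta\big)\in\mathbb C^2.$$
As a function of $(g,g')$, each $Y_a$ is linear, with norm at most $r\sqrt{1+4\eta^2/\varepsilon}\le R:=3r\eta/\sqrt\varepsilon$. For $y\in\mathbb C^2$, let
$$\delta(y)=\min_{a\in X}\|y-Y_a\|,\qquad\bar\delta(y)=\mathbb E\,\delta(y).$$
The variable $\delta(y)$ is $R$-Lipschitz in $(g,g')$, and $\bar\delta$ is 1-Lipschitz in $y$. Since $e^{\mathrm i\alpha}\zeta$ has the same law as $\zeta$,
$$\bar\delta(e^{\mathrm i\alpha}y)=\bar\delta(y)\quad\text{for all real }\alpha.\tag{5}$$

*Step 1: a deterministic point near the random set.* Let $\mathcal N$ be an $R$-net of the ball of radius $4R\sqrt d$ in $\mathbb C^2$, with $|\mathcal N|\le(1+8\sqrt d)^4$. Each of the following events has probability at least $7/8$:

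- $\|(g,g')\|\le4\sqrt d$;
- $\max_a|Y_{a,1}|\le16\omega$;
- $\max_a|Y_{a,2}|\ge\eta\omega_q-3R$;
- $\bar\delta(y)\le\delta(y)+R\sqrt{2\log(8|\mathcal N|)}$ for all $y\in\mathcal N$.

The first two follow from Markov's inequality. The third follows from Lemma 7(i) applied to $\max_a|\mathrm{Re}\,Y_{a,2}|$, whose mean is $\eta\omega_q$. The fourth follows from Lemma 7(i) and a union bound.

Fix one realization in which all four events hold. Let $y$ be the value, in that realization, of a point $Y_a$ maximizing $|Y_{a,2}|$. By the first event, $y$ is within $R$ of a net point, at which $\delta\le R$. We have thus found a deterministic $y\in\mathbb C^2$ with
$$\bar\delta(y)\le CR\sqrt{\log(2d)},\qquad|y_1|\le16\omega,\qquad|y_2|\ge\eta\omega_q-3R.\tag{6}$$

*Step 2: rotation.* The continuous function $\alpha\mapsto\mathrm{Re}(e^{\mathrm i\alpha}y_1)+\mathrm{Im}(e^{\mathrm i\alpha}y_2)$ takes opposite values at $0$ and $\pi$, so it has a zero. By (5), rotating $y$ preserves (6). We may therefore assume
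$$\mathrm{Re}\,y_1+\mathrm{Im}\,y_2=0.$$
Then $|\mathrm{Im}\,y_2|\le16\omega$ and $|\mathrm{Re}\,y_2|\ge\eta\omega_q-3R-16\omega$.

*Step 3: a hidden error.* Let $(g,g')$ be random again, and let $a\in X$ attain $\delta=\delta(y)$. We have $\Gamma=\mathrm{Re}\,\zeta+\eta\,\Pi\,\mathrm{Im}\,\zeta$ and $\Pi^2=\Pi$, so
$$a^\top\Gamma=\mathrm{Re}\,Y_{a,1}+\mathrm{Im}\,Y_{a,2},\qquad\eta\,a^\top\Pi\Gamma=\mathrm{Re}\,Y_{a,2}+\eta\,\mathrm{Im}\,Y_{a,2}.$$
By Step 2 and $\eta\le1$,
$$|a^\top\Gamma|\le2\delta,\qquad\eta|a^\top\Pi\Gamma|\ge\eta\omega_q-3R-32\omega-2\delta.$$
By definition, $\sqrt\varepsilon\,|a^\top\Pi\Gamma|\le H_X(\Gamma)+|a^\top\Gamma|$. Combining these inequalities and using $\eta\ge\sqrt\varepsilon$ gives
$$\omega_q\le\frac{32\omega}\eta+\frac{H_X(\Gamma)+3R+4\delta}{\sqrt\varepsilon}.$$
Take expectations, and apply (6) and $R/\sqrt\varepsilon=3r\eta/\varepsilon$. ∎

**Proof of Lemma 3.** Condition on the history before the epoch, on the users of the epoch, and on $u$. Step 1 of the algorithm ignores the selections made during the epoch. Hence $x_1,\dots,x_n$, $V$ and $Z=Z_j(u)$ are now fixed. Since all items are saturated, the selections are independent. Fix a position $i$ and drop its index from $N_i$, $G_i$, $\psi_i$, $\hat\psi_i$, $\kappa_i$ and $o_{t,i}$.

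*The design.* Let $U=\lambda I+\sum_{t\in N}x_tx_t^\top$. By Lemma 5, each round belongs to $N$ with probability at least $2e^{-6}/M$. By Lemma 6 and $\lambda\ge2\ell$, with probability at least $1-de^{-\ell}$,
$$U\succeq(\lambda-\ell)I+\frac{e^{-6}}M\sum_{t=1}^nx_tx_t^\top\succeq e^{-6}V.\tag{7}$$

*The linear term.* Condition also on $N$, and write $y_t=x_t^\top\psi+\kappa\in[-2,3]$. The labels $o_t$ for $t\in N$ are independent Bernoulli variables with means $z_i/(z_0+z_i)=\sigma(y_t)$. Define
$$J=\lambda I+\sum_{t\in N}\sigma'(y_t)x_tx_t^\top,\qquad W=J^{-1}\sum_{t\in N}\big(o_t-\sigma(y_t)\big)x_t.$$
Since $J\succeq U/25$, we have $\frac\pi2J^{-1}UJ^{-1}\preceq32^2U^{-1}$. Parts (ii) and (iii) of Lemma 7 give $\mathbb E\Phi(W)\le\mathbb E\Phi(32U^{-1/2}g)$ for every convex $\Phi$.

For a fixed finite set $Z'$ and $\alpha>0$, take $\Phi(w)=\exp(\alpha\max_{a\in Z'}|a^\top w|)$. By Lemma 7(i) and a Chernoff bound, with probability at least $1-e^{-\ell}$,
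$$\max_{a\in Z'}|a^\top W|\le32\big(\omega_U(Z')+\sqrt{2\ell}\,r_U(Z')\big).\tag{8}$$
We apply (8) to $Z$ and to each singleton $\{x_t\}$. The singletons give $|x_t^\top W|\le C\sqrt\ell\,\|x_t\|_{U^{-1}}$.

*The remainder.* By the definitions of $J$ and $W$,
$$G(\psi+W)=\lambda\psi+\sum_{t\in N}R_tx_t,\qquad R_t=\bar\sigma(y_t+x_t^\top W)-\bar\sigma(y_t)-\bar\sigma'(y_t)x_t^\top W.$$
Here $|R_t|\le(x_t^\top W)^2$. We also have $\|x_t\|^2_{U^{-1}}\le1/\lambda$ and $\sum_{t\in N}\|x_t\|^2_{U^{-1}}\le d$. Since $\sum_{t\in N}x_tx_t^\top\preceq U$,
$$\Big\|\sum_{t\in N}R_tx_t\Big\|_{U^{-1}}^2\le\sum_{t\in N}R_t^2\le C\ell^2\sum_{t\in N}\|x_t\|_{U^{-1}}^4\le\frac{C\ell^2d}{\lambda}.$$
The Jacobian of $G$ is everywhere at least $U/25$, and $G(\hat\psi)=0$. Therefore
$$\|\hat\psi-\psi-W\|_U\le25\,\|G(\psi+W)\|_{U^{-1}}\le C\big(\sqrt\lambda\,L+\ell\sqrt{d/\lambda}\big)\le C\beta.\tag{9}$$

*Combining the bounds.* By (7) and Lemma 7(ii), $\omega_U(Z)\le e^3\omega_V(Z)$ and $r_U(Z)\le e^3r_V(Z)$. Since $\sqrt\ell\le\beta$, (8) and (9) give
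$$\max_{a\in Z}|a^\top(\hat\psi-\psi)|\le E:=C\big(\omega_V(Z)+\beta\,r_V(Z)\big).$$
This holds for all positions at once, except with probability at most $M(d+n+1)e^{-\ell}\le T^{-2}$.

For $s\in A_j(u)$, let $y=q+b+\kappa$ be the saturated disposition vector. Then $|\hat q_i-q_i|\le E$ and $|\hat y_i-y_i|\le E$ for all $i$. By Lemma 5,
$$|\hat v_j(u,s)-v(u,s)|\le\sum_i|\hat q_i-q_i|\,z_i(\hat y)+\sum_i|z_i(\hat y)-z_i(y)|\le(1+2e^5)E.$$
This is at most $w_j(u)$ for a large enough universal $C_0$. ∎

**Proof of Lemma 4.** Condition on the history before the epoch. Let $m=n/M$ and $r(u)=r_V(X_j(u))$.

*The radius.* We have $V\succeq V_{t-1}$, and $u_t$ is independent of $V_{t-1}$. By the choice of $\pi_t$, it follows that $\mathbb E\,r(u)^2\le\mathbb E\|x_t\|^2_{V_{t-1}^{-1}}$ for every $t$. The usual determinant argument, using $y\le2\log(1+y)$ on $[0,1]$, gives
$$\frac1M\sum_{t=1}^n\|x_t\|_{V_{t-1}^{-1}}^2\le2\log\frac{\det V}{\det V_0}\le2d\log(1+T)\le2d\ell.$$
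Hence
$$\mathbb E\,r(u)\le\sqrt{2d\ell/m}.\tag{10}$$

*The design matrix.* Let $\bar\Sigma=\frac1n\sum_t\Sigma_{\pi_t}$ and $\bar V=\lambda I+m\bar\Sigma$. Let $\mathcal E_j$ be the event $\bar V/2\preceq V\preceq2\bar V$. By Lemma 6 and $\lambda\ge2\ell$, it has probability at least $1-2de^{-\ell}\ge1-1/T$. On this event, (3) for the rules $\pi_t$ gives
$$\Pi V\Pi\preceq2\,\Pi\bar V\Pi\preceq2\bar V/\varepsilon\preceq4V/\varepsilon.$$
So Lemma 2 applies, and $r_V(Z_j(u))\le2r(u)/\sqrt\varepsilon$.

*Case (b).* On $\mathcal E_j$, we have $w_j(u)\le C(\sqrt d+\beta)\,r(u)/\sqrt\varepsilon$. Since $\beta\le\sqrt{2d\ell}$, (10) gives the claim.

*Case (a).* Fix the users of the epoch so that $\mathcal E_j$ holds. Choose $\eta=\min\{1,d^{1/4}\sqrt\varepsilon\}\in[\sqrt\varepsilon,1]$. The vector $\Gamma$ of Lemma 2 satisfies
$$\mathbb E\|\Gamma\|_V^2\le d(1+4\eta^2/\varepsilon)\le5d\eta^2/\varepsilon.$$
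Its law does not depend on $u$, and $X_j(u)\subseteq X(u)$. Average Lemma 1 over the rules $\pi_t$ and use $m\bar\Sigma\preceq2V$. This gives
$$\mathbb E_u\mathbb E_\Gamma H_{X_j(u)}(\Gamma)\le\big(\mathbb E\,\Gamma^\top\bar\Sigma\,\Gamma\big)^{1/2}\le\eta\sqrt{\frac{10d}{m\varepsilon}}.$$
Now apply Lemma 2 for each $u$, with $\omega_V(X_j(u))\le\sqrt d\,r(u)$. Average over $u$ and over the users of the epoch. By (10) and $\log(2d)\le\ell$,
$$\mathbb E\big[\omega_V(\Pi X_j(u))\mathbf 1_{\mathcal E_j}\big]\le C\sqrt{\frac{d\ell}m}\Big(\frac{\sqrt d}\eta+\frac{\eta\sqrt\ell}\varepsilon\Big)\le C\sqrt{\frac{d\ell}m}\Big(\sqrt d+d^{1/4}\sqrt{\frac\ell\varepsilon}\Big).$$
Finally, on $\mathcal E_j$,
$$w_j(u)\le C_0\Big[\omega_V(\Pi X_j(u))+\Big(\sqrt d+\frac{2\beta}{\sqrt\varepsilon}\Big)r(u)\Big].$$
The claim follows from (10), $\beta=d^{1/4}\sqrt{L\ell}$ and $L\ge1$. ∎

## E Useful Lemmas

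**Lemma 5.** For $y,y'\in[-2,3]^M$ and $0\le i\le M$, we have $e^{-6}/M\le z_i(y)\le e^5/M$. Also,
$$\sum_{i=1}^M|z_i(y)-z_i(y')|\le\frac{2e^5}{M}\|y-y'\|_1.$$

*Proof.* The softmax numerators lie in $[e^{-2},e^3]$, and the denominator lies in $[Me^{-2},Me^4]$. For the second claim, integrate $\sum_i|\partial z_i/\partial y_j|\le2z_j$ along the segment from $y$ to $y'$. ∎

**Lemma 6.** Let $Q_1,\dots,Q_n$ be adapted $d\times d$ matrices with $0\preceq Q_t\preceq I$. Put $Q=\sum_tQ_t$ and $\bar Q=\sum_t\mathbb E_{t-1}Q_t$. Each of the inequalities $Q\preceq2\bar Q+\ell I$ and $Q\succeq\bar Q/2-\ell I$ holds with probability at least $1-de^{-\ell}$.

*Proof.* Tropp (2011, Corollary 1.5) shows that $\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ for a fixed symmetric $A$ and a random symmetric $X$. By convexity, $e^{\pm Q_t}\preceq I+(e^{\pm1}-1)Q_t$, so $\log\mathbb E_{t-1}e^{\pm Q_t}\preceq(e^{\pm1}-1)\mathbb E_{t-1}Q_t$. Applying Tropp's inequality conditionally, one round at a time, gives
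$$\mathbb E\operatorname{tr}\exp\big(\pm Q-(e^{\pm1}-1)\bar Q\big)\le d.$$
Conclude by Markov's inequality, using $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

**Lemma 7.** Let $g$ be a standard Gaussian vector and let $\Phi$ be convex.

(i) If $F$ is $R$-Lipschitz, then $\mathbb Ee^{\alpha(F(g)-\mathbb EF(g))}\le e^{\alpha^2R^2/2}$ for all real $\alpha$. Hence a deviation of at least $Rt$ from the mean in a given direction has probability at most $e^{-t^2/2}$.

(ii) If $0\preceq\Sigma\preceq\Sigma'$, then $\mathbb E\Phi(\Sigma^{1/2}g)\le\mathbb E\Phi(\Sigma'^{1/2}g)$.

(iii) If $\xi$ has independent centered coordinates in $[-1,1]$, then $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\sqrt{\pi/2}\,g)$.

*Proof.* Part (i) is Theorem 5.5 of Boucheron et al. (2013). For (ii), add an independent Gaussian vector with covariance $\Sigma'-\Sigma$ and apply Jensen's inequality. For (iii), draw conditionally independent signs with means $\xi_t$. Unconditionally, these signs are independent and uniform. Also, $\mathbb E[\sqrt{\pi/2}\,g_t\mid\operatorname{sign}g_t]=\operatorname{sign}g_t$. Two applications of Jensen's inequality finish the proof. ∎
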